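# Outlier-Robust Optimal Transport Can Have $n^{\Omega(\log n/\log\log n)}$ Local Minima in a Planar Location Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Outlier-robust optimal transport (ROBOT) truncates the ground cost, so it is no harder to evaluate than ordinary optimal transport. We study what truncation does to the loss that an estimator has to minimize. Take the squared Euclidean cost and the location family generated by a uniform distribution on $n$ points. The ordinary transport loss is then a convex quadratic. We construct planar examples in which the ROBOT loss has $n^{\Omega(\log n/\log\log n)}$ spurious strict local minima, each flagging a different set of outliers, although the data coincide exactly with the model. The same lower bound holds for least-squares partial matching under planar translation. This gives a negative answer to the question, going back to Rote (2010), of whether that problem has polynomially many optimal matchings. The best published lower bound was quartic. The examples are worst-case and use widely separated scales.

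## 1 Introduction

Optimal transport (OT) is a common loss for fitting a parametric family $\{\nu_\theta\}$ to an empirical distribution $\mu$. The minimizer of $\theta\mapsto\mathrm{OT}(\mu,\nu_\theta)$ is the minimum Kantorovich estimator (Bassetti et al., 2006). A few distant observations can ruin it. Mukherjee et al. (2021) therefore proposed ROBOT, which may modify $\mu$ at a total variation price, and showed that it is OT with a truncated cost:

$$\mathrm{ROBOT}_\lambda(\mu,\nu)=\min_{\Pi}\ \mathbb E_{(X,Y)\sim\Pi}\big[\min\{c(X,Y),2\lambda\}\big].\tag{1}$$

Here $\Pi$ ranges over the couplings of $\mu$ and $\nu$. Their main application is location estimation with squared Euclidean cost, carried out by gradient steps in $\theta$.

Equation 1 says that robustness comes free in the inner minimization over $\Pi$. We ask how far this extends to the outer minimization over $\theta$. Truncation obviously destroys convexity. In fixed dimension, however, one might expect only polynomially many local minima. This is the case for truncated least squares, where the retained observations are cut out by a ball. We show that it fails for ROBOT with two parameters.

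All our results concern the squared Euclidean cost and equally weighted points.

- We construct planar location models with $n$ atoms whose ROBOT loss has $n^{\Omega(\log n/\log\log n)}$ spurious strict local minima, for a suitable range of $\lambda$. There is neither contamination nor sampling noise. On the line there are always $O(n^4)$ strict local minima.
- We prove the same lower bound for least-squares partial matching under planar translation. In particular, the number of optimal matchings is not polynomially bounded.
- We show that our method, which is based on a class of flow networks, cannot give more than $n^{O(\log n)}$. The construction is thus optimal within that class up to the factor $\log\log n$ in the exponent.

## 2 Problem Formulation

### 2.1 The ROBOT loss in a location model

Let $\mu$ and $\nu$ be uniform on the $n$-point sets $\{x_1,\dots,x_n\}$ and $\{y_1,\dots,y_n\}$ in $\mathbb R^d$, and let $\nu_\theta$ be $\nu$ translated by $\theta$. By Birkhoff's theorem,

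$$R_\lambda(\theta):=\mathrm{ROBOT}_\lambda(\mu,\nu_\theta)=\frac1n\min_{\pi}\sum_{i=1}^n\min\big\{\|y_i+\theta-x_{\pi(i)}\|^2,\,2\lambda\big\},$$

where $\pi$ ranges over permutations. Following Mukherjee et al. (2021), an optimal coupling *flags* a data point as an outlier if it transports all of that point's mass along pairs of cost above $2\lambda$. A local minimum is *spurious* if it is not global. Logarithms are to base 2.

In one dimension the landscape is tame.

**Proposition 2.1.** *If $d=1$, then $R_\lambda$ has at most $(n^2+2)^2$ strict local minima, for every $\lambda>0$.*

The proof, in Appendix B, adapts a rank argument of Rote (2010).

### 2.2 Partial matching formulation

For finite sets $A,B\subset\mathbb R^2$ with $|B|\le|A|$, define

$$G(\theta)=\min_{\pi:B\to A\text{ injective}}\ \sum_{b\in B}\|b+\theta-\pi(b)\|^2.$$

The plane splits into convex regions according to which injections are optimal. When $B+\theta$ is close to $A$ and all other pairs are truncated, $R_\lambda$ is an increasing affine function of $G$. It therefore suffices to work with $G$.

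**Related work.** Ma et al. (2023) and Nietert et al. (2023) give statistical guarantees for minimum-distance estimators based on robust transport. These do not concern the number of local minima.

The closest work is in computational geometry. Write $N=|A|$ and $m=|B|$. Rote (2010) proved that a line meets at most $m(N-m)+1$ regions. Ben-Avraham et al. (2014) bounded the maximum number of regions below by $\Omega(m^2(N-m)^2)$ and above by $O(N^2m^{3.5}(e\ln m+e)^m)$. They also showed how to find one local minimum in polynomial time. Both they and Agarwal et al. (2018), who give approximation schemes, leave open whether the number of regions is polynomial.

We use two earlier ideas. Networks whose capacities double from stage to stage go back to Zadeh (1973). They need exponential mass, so equally weighted points allow only logarithmically many such stages. Our optimality certificates are the power-diagram certificates of Aurenhammer et al. (1998).

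Lower bounds of the form $n^{\Omega(\log n)}$ are known for parametric shortest paths (Carstensen, 1983; Mulmuley and Shah, 2001), including in planar graphs (Gajjar and Radhakrishnan, 2019). There a single parameter acts freely on the edge costs. Rote's bound rules out such one-parameter examples for $G$.

## 3 A lower bound in the plane

**Theorem 3.1.** *There is a constant $c>0$ with the following property. For every sufficiently large $n$ and every $\rho\ge1$, there are an $n$-point set $P\subset\mathbb Z^2$ and $\lambda_0>0$ such that, if $\mu=\nu$ is uniform on $P$ and $\lambda\in[\lambda_0,\rho\lambda_0]$, then $R_\lambda$ has at least*

$$n^{c\log n/\log\log n}$$

*spurious strict local minima. Near each of them $R_\lambda$ is a strongly convex quadratic. At each of them all optimal couplings flag the same set of outliers, and these sets are pairwise different.*

In this example the untruncated loss is $\|\theta\|^2$. Each of the local minima attracts exact gradient descent with a small step size. The theorem follows from its counterpart for partial matching.

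**Theorem 3.2.** *There is a constant $c>0$ such that, for every sufficiently large $n$, there are $A,B\subset\mathbb Z^2$ with $|B|<|A|$ and $|A|+|B|\le n$ for which $G$ has at least $n^{c\log n/\log\log n}$ strict local minima. At each of them the optimal injection is unique, and these injections have pairwise different images.*

The local minima lie in different regions, so the bound also applies to the number of regions. Full proofs are in Appendix A.

### 3.1 Proof sketch

A model point placed between two data points can be matched to either of them, which simulates a unit of flow on an edge. Matchings thus become flows in a planar network. Flow is conserved except at *taps*, the locations where data points may be left unused. A translation $\theta$ imposes the potential $\langle\theta,a\rangle$ on a tap located at $a$. A family of flows can be made optimal if the flow on each edge is a nondecreasing function of the potential difference across it.

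We superimpose $L$ flows on rapidly increasing potential scales. Switching each on or off gives $2^L$ states. A new flow must compensate for the potential that it imposes on all older taps, and there are two ways to do this.

1. One shared current can serve all the taps. This needs few new taps, but the current must double at every level.
2. The old network can be held at constant potential, with a private unit current on each edge that leaves it. This stops the doubling inside the old network, but creates new taps for every such edge.

We use both at once. For $\ell$ consecutive levels the old network is served privately, while the taps created by this service share a fresh current. These $\ell$ levels multiply the size by only $O(\ell)$, apart from an additive term for the shared currents. After about $\ell/\log\ell$ such phases, the size is $2^{O(\ell)}$ and $L$ is of order $\ell^2/\log\ell$.

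Finally, a balance condition lets us place the vertex of each state's quadratic inside that state's own region. This turns regions into local minima.

### 3.2 Cascades

Flows are integer-valued. A negative value means flow against the orientation of the edge.

**Definition 3.3.** A *cascade* with $L$ levels is a finite directed graph $(V,E)$ with flows $S_1,\dots,S_L:E\to\mathbb Z$, heights $h_1,\dots,h_L:V\to[-\infty,\infty]$, and a set of degree-one nodes called *taps*. Each tap $\tau$ has a level $\operatorname{lev}(\tau)\in\{1,\dots,L\}$, an abscissa $x_\tau\in\mathbb R$, and a sign $\sigma_\tau$, which is $-1$ for a *source* and $+1$ for a *sink*. The abscissas are distinct, and every level has a tap. Write $S_{<j}(e)=\sum_{k<j}|S_k(e)|$. For each $j$ we require:

- **(C1)** The net inflow of $S_j$ is $\sigma_\tau$ at each tap of level $j$ and zero at all other nodes. Moreover, $\sum_{\operatorname{lev}(\tau)=j}\sigma_\tau x_\tau=0$.
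- **(C2)** $h_j(\tau)=x_\tau$ if $\operatorname{lev}(\tau)<j$, and $h_j(\tau)=\sigma_\tau\infty$ if $\operatorname{lev}(\tau)=j$. All other values of $h_j$ are finite.
- **(C3)** If $S_j(e)\ne0$, then $S_j$ runs strictly uphill for $h_j$ on $e$, and $|S_j(e)|\ge S_{<j}(e)$. If $S_j(e)=0<S_{<j}(e)$, then $e$ is *flat*, meaning that $h_j$ agrees at its two ends.

By (C1), the edge at a tap carries one unit at the tap's own level and nothing at other levels.

A *drawing* of a cascade represents the nodes by disjoint connected unions of axis-parallel segments, possibly single points. Each tap is a single point with abscissa $x_\tau$. Each edge is a simple rectilinear path that joins its end nodes and otherwise meets nothing. The *size* of the drawing is the number of segments and points used.

**Lemma 3.4.** *For all $\ell,p\ge1$ there is a cascade with $p\ell$ levels that has a drawing of size $O(2^\ell(9\ell)^p)$ and satisfies $\sum_j|S_j(e)|\le\ell2^{\ell+1}$ on every edge.*

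**Lemma 3.5.** *Suppose a cascade with $L\ge1$ levels has a drawing of size $s$ and satisfies $\sum_j|S_j(e)|\le C$ on every edge, where $C$ is an integer. Then there are $A,B\subset\mathbb Z^2$ with $|B|<|A|=O(Cs^4)$ for which $G$ has at least $2^L$ strict local minima. Their optimal injections are unique and have pairwise different images.*

The next result, proved in Appendix C, shows that better cascades could improve our bound only slightly.

**Proposition 3.6.** *A cascade with $N\ge2$ taps, planar or not, has at most $\lceil\log N\rceil^2$ levels.*

**Entropic regularization.** Adding $\alpha\sum_{i,j}\Pi_{ij}\log\Pi_{ij}$ to the objective in equation 1 gives a continuous loss within $2\alpha\log n$ of $R_\lambda$. Surround the minima of Theorem 3.1 by disjoint closed discs on whose boundaries $R_\lambda$ exceeds its value at the center. For all sufficiently small $\alpha$, depending on the instance, the regularized loss has a local minimum inside each disc.

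## 4 Summary and discussion

Truncation leaves the transport problem as easy as before. Yet it can turn a convex quadratic in two variables into a loss with superpolynomially many local minima. Mukherjee et al. (2021) observed in experiments that ROBOT did no harm on clean data. Theorem 3.1 shows that this has no worst-case counterpart for the optimization landscape.

The local minima in our examples have tiny basins, and the model is a specially built discrete distribution. We make no claim about Gaussian models or typical data. The result rules out polynomial-time enumeration of local minima or regions, but it does not show that finding a global minimum is hard. Proposition 3.6 concerns only cascades, and we do not prove a matching upper bound for arbitrary point sets.

## Appendix A. Proof of Theorems 3.1 and 3.2

### A.1 Proof of Lemma 3.4

We add levels in phases of $\ell$. After $p$ phases we maintain $2^p$ horizontal lines, called *rails*, with these properties:

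- Every tap lies on a rail, and its edge arrives vertically.
- Otherwise the rails meet the drawing only at *crossings*, which are interior points of vertical segments of edges.
- Every edge that meets a rail has $\sum_j|S_j(e)|=1$.

A piece of an edge that abuts a rail from above or below is an *end*. Each tap gives one end and each crossing gives two. We start from the empty graph and one rail. Suppose that $L$ levels have been built.

**Step 1: the new drawing.** Choose $\varepsilon>0$ so small that the closed strips of half-width $3\varepsilon$ around the rails are disjoint and contain only the taps and the vertical stubs of the ends. Erase the interiors of the strips.

Treat each rail as follows. Number its ends $1,\dots,q$ from left to right, with the two ends of a crossing consecutive.

*Ramps.* For each end, place nodes

$$u_\ell<v_\ell<u_{\ell-1}<v_{\ell-1}<\dots<u_1<v_1<u_0$$

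on the rail, very close to the abscissa of the end, and join consecutive ones by edges. The ramps occupy disjoint intervals in the order of their ends. If the end belongs to a tap $\tau$, put $u_0$ at abscissa $x_\tau$.

Continue the cut edge along the boundary of the strip to the abscissa of $u_\ell$, and then vertically to $u_\ell$. For $1\le r\le\ell$, attach a source of level $L+r$ to $u_r$ and a sink of level $L+r$ to $v_r$. Use vertical edges of length $2\varepsilon$ on the side from which the end arrives. If the end belongs to $\tau$, reattach $\tau$ to $u_0$ in the same way.

*Feeds.* Let $o_0$ be a new node on the rail to the left of all ramps, and let $o_g$ be the node $u_0$ of ramp $g$. For $1\le g\le q$ and $0\le r<\ell$, add an edge, called *feed $r$*, from $o_{g-1}$ to the node $u_r$ of ramp $g$.

To draw the feeds, extend the node $o_{g-1}$ a little to the right along the rail. Then extend it by $\varepsilon$ to the side opposite to end $g$, and then horizontally as far as the abscissa of $o_g$. The feeds are vertical segments of length $\varepsilon$. By the abscissa of $o_{g-1}$ we still mean that of its original point.

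*Tails.* Attach a path along the rail going left from $o_0$, and another going right from $o_q$. Read outwards, each consists of blocks $1,\dots,\ell$.

- Block $i$ of the left tail has $i2^i$ nodes, each with a source of level $L+i$.
- Block $i$ of the right tail has $i2^i$ nodes, each with a sink of level $L+i$, followed by two nodes $t_i<t_i'$. Node $t_i$ has a sink and $t_i'$ has a source, both of level $L+i$.

These taps are attached by upward vertical edges of length $2\varepsilon$. A tail edge belongs to the block of its outer end.

The drawing has no crossings between edges. Replace each rail by the two horizontal lines at distance $2\varepsilon$ from it.

**Step 2: the old levels.** Each old edge $e$ that met a rail has become a path. At a crossing, the path runs along one ramp, through feed $0$, and back along the next ramp. At a tap, it runs along the ramp to the reattached tap. These paths are internally disjoint.

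The edge $e$ carried one unit, say at level $k$. Send that unit along the path, and interpolate $h_k$ strictly monotonically along it. For $k<j\le L$, the edge $e$ was flat, and we make $h_j$ constant on the path. Set all remaining new values of $h_1,\dots,h_L$ to $0$. Conditions (C1)–(C3) still hold for the levels up to $L$.

**Step 3: the new levels.** For $1\le i\le\ell$, let $S_{L+i}$ be the sum of the following flows, over all rails.

- On each ramp, one unit goes from the source at $u_i$ through $u_iv_i$ to the sink at $v_i$.
- The $i2^i$ sources of left block $i$ send their units to $o_0$. From each $o_{g-1}$, we send $2^i$ units through each of the feeds $0,\dots,i-1$ and then along the ramp to $o_g$. From $o_q$, the units go to the first $i2^i$ sinks of right block $i$.
- One unit goes from the source at $t_i'$ through $t_i't_i$ to the sink at $t_i$.

The first two kinds of flow move to the right, so they contribute a positive amount to $\sum\sigma_\tau x_\tau$. On each rail, choose the distance from $t_i$ to $t_i'$ to cancel this amount. This gives (C1). The other new abscissas, including that of $t_i$, can vary in open intervals, so all tap abscissas can be kept distinct.

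Fix $H$ smaller than all abscissas. Define $h_{L+i}$ as follows.

- It equals $H$ at all old non-tap nodes.
- On each ramp, it equals $H$ at $u_i$ and at all ramp nodes to its left. At $v_i$ it equals the abscissa of $u_{i-1}$.
- At $t_i$ it equals the abscissa of $t_i'$, and vice versa.
- At the taps of level $L+i$ it equals $\sigma_\tau\infty$.
- At every other node it equals that node's abscissa.

Then (C2) holds, and $S_{L+i}$ runs strictly uphill wherever it is nonzero. The table lists the edges that it uses and verifies the inequality in (C3).

| Edge | Flow at level $L+i$ | Upper bound on $S_{<L+i}$ |
|---|---|---|
| $u_iv_i$ | $1$ | $1$ |
| $u_rv_r$ and $v_ru_{r-1}$, $1\le r<i$ | $(i-r)2^i$ | $2+(i-r)(2^i-2)$ |
| feed $r<i$ | $2^i$ | $1+(2^i-2)$ |
| tail edges in blocks before $i$ | $i2^i$ | $1+i(2^i-2)$ |
| used edges of block $i$, and edges at taps of level $L+i$ | nonzero | $0$ |

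The edges that $S_{L+i}$ does not use are of two kinds.

- Some carry no earlier flow. These are the feeds $r\ge i$, the remaining tail edges, and the edges at later taps.
- The others are flat. These are the old edges and their pieces outside the ramps, the ramp edges to the left of $u_i$, the edges $v_iu_{i-1}$, and the edges at earlier taps.

This proves (C3).

**Step 4: size.** The new rails meet only taps and the vertical segments leading to the nodes $u_\ell$. The edges concerned carry one unit in total, so the invariant is restored.

Let $Q_p$ be the number of ends after $p$ phases. An old end produces $2\ell$ new taps, at most one reattached tap, and one crossing. The tails on one rail produce $\sum_{i\le\ell}(2i2^i+2)\le4\ell2^\ell$ taps. Hence

$$Q_{p+1}\le(2\ell+3)Q_p+2^p\cdot4\ell2^\ell,\qquad Q_0=0.$$

By induction, $Q_p\le2^\ell(9\ell)^p$. Phase $p$ adds $O(Q_p)$ segments and points, which gives the size bound.

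An edge receives no flow from phases after the one that created it. Its total flow is therefore at most $2+\sum_{i\le\ell}i2^i\le\ell2^{\ell+1}$. ∎

### A.2 Proof of Lemma 3.5

For $z\in\{0,1\}^L$, put $f_z=\sum_jz_jS_j$. For a function $\varphi$ on nodes, let $\Delta\varphi(e)$ be its value at the head of $e$ minus its value at the tail. Let $N_j$ be the number of taps of level $j$.

**Step 1: potentials.** We choose positive numbers $\delta_1,Y_1,\delta_2,Y_2,\dots$ in this order, and write

$$y_\tau=\sigma_\tau Y_{\operatorname{lev}(\tau)},\qquad \Lambda_j=N_jY_j/\delta_j.$$

Take $\delta_j$ so small that, over the taps of level less than $j$, the numbers $x_\tau+\delta_jy_\tau$ are in the same strict order as the $x_\tau$. Let $\psi_j$ be an increasing bijection of $\mathbb R$ with $\psi_j(x_\tau)=x_\tau+\delta_jy_\tau$ for those taps. Define

$$\varphi_j(\tau)=\Lambda_j(x_\tau+\delta_jy_\tau)\ \text{ at every tap},\qquad \varphi_j(v)=\Lambda_j\psi_j(h_j(v))\ \text{ elsewhere}.$$

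Take $Y_j$ so large that, whenever $S_j(e)\ne0$,

$$\operatorname{sign}(S_j(e))\,\Delta\varphi_j(e)>\sum_{k<j}|\Delta\varphi_k(e)|.\tag{2}$$

To see that this is possible, note that any tap on such an edge has level $j$, so later choices do not affect (2). If $e$ has no tap, the left side is a positive multiple of $Y_j$ by (C3), and the right side does not depend on $Y_j$. If $e$ has a tap, the left side is quadratic in $Y_j$ with positive leading coefficient, and the right side is $O(Y_j)$.

If $S_j(e)=0<S_{<j}(e)$, then $e$ is flat and any tap on it has level less than $j$. Hence $\Delta\varphi_j(e)=0$.

Put $U_z(e)=\sum_jz_j\Delta\varphi_j(e)$. We claim that

$$f_z(e)<f_{z'}(e)\quad\Longrightarrow\quad U_z(e)<U_{z'}(e).\tag{3}$$

Let $j$ be the largest index with $z_j\ne z_j'$ and $S_j(e)\ne0$. Since $|S_j(e)|\ge S_{<j}(e)$, the hypothesis forces $(z_j'-z_j)S_j(e)>0$. By the preceding paragraph, higher levels contribute nothing to $U_{z'}(e)-U_z(e)$. By (2), level $j$ contributes a positive amount that outweighs all lower levels. This proves (3).

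**Step 2: moving the taps to the horizontal axis.** The drawing lies in a product grid with $O(s)$ columns and $r=O(s)$ rows. After a monotone change of the vertical coordinate, the rows have heights $1,\dots,r$. Each column contains at most one tap. Shift each column that contains a tap vertically, so that the tap is at $(x_\tau,0)$.

Between any two consecutive columns insert $r$ new ones. Replace the horizontal grid edge of row $i$ by a horizontal–vertical–horizontal path. Its vertical part uses new column $r+1-i$ if the right ends are now higher than the left ends, and new column $i$ otherwise. These paths are disjoint. We obtain a drawing in a product grid with $O(s^3)$ points.

Give the interior grid points of each edge to one of its end nodes, and take spanning trees. This yields disjoint trees $T_v$ of grid edges, one for each node $v$. Each cascade edge $uv$ is now a single grid edge from $T_u$ to $T_v$. Call $(x_\tau,0)\in T_\tau$ a *root*. Call the tree edges and the cascade edges *links*, and orient the tree edges arbitrarily.

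Extend each $S_j$ through the trees so that its net inflow is $\sigma_\tau$ at the roots of level $j$ and zero at every other vertex. Then $|f_z|\le K:=Cs$ on every link.

We will use one geometric fact, which holds for any spacing of the grid. The midpoint of a grid edge is strictly closer to its two ends than to any other grid point.

**Step 3: the points.** For now, points are labelled and may coincide. The number of model points will be

$$m=2K\cdot\#\{\text{links}\}+1.$$

Let $\eta>0$ be small. All limits and $O$-terms below refer to $\eta\to0$ with everything else fixed.

Add an isolated vertex $g_*$ far from the grid. For each non-root vertex $g$, including $g_*$, set $a_g=g$ and $\beta_g=\sqrt\eta$. For the root $g$ of a tap $\tau$, set $\beta_g=0$ and

$$a_g=a_\tau:=\big(x_\tau+\eta^2y_\tau/\delta_{\operatorname{lev}(\tau)},\ \eta y_\tau\big).$$

The multiset $A$ has $K\deg(g)$ points at $a_g$, where $\deg$ counts links. It has one further point at each root and one at $g_*$. Thus $m<|A|=O(Cs^4)$.

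For each link $e=(g,g')$ and each integer $k$ with $-K<k\le K$, choose a threshold $\gamma_{e,k}$. On tree edges take $\gamma_{e,k}=0$. On cascade edges, (3) lets us choose it so that, for all $z$,

$$U_z(e)>\gamma_{e,k}\ \text{ if } f_z(e)\ge k,\qquad U_z(e)<\gamma_{e,k}\ \text{ if } f_z(e)<k.$$

Let $b_{e,k}$ be the point on the line through $a_g$ and $a_{g'}$ that satisfies

$$\big(\|b_{e,k}-a_{g'}\|^2+\beta_{g'}\big)-\big(\|b_{e,k}-a_g\|^2+\beta_g\big)=2\eta^2\gamma_{e,k}/m.\tag{4}$$

It tends to the midpoint of $e$. The multiset $B$ consists of these points and

$$b_*=g_*+\sum_{e=(g,g')}\Big(K(a_g+a_{g'})-\sum_kb_{e,k}\Big),$$

which tends to $g_*$.

Let $\pi_z$ send $b_*$ to $g_*$. Let it send $b_{e,k}$ to the head of $e$ if $k\le f_z(e)$, and to the tail otherwise. The head receives $K+f_z(e)$ of these points and the tail receives $K-f_z(e)$. So $\pi_z$ uses all data points at non-roots, and $K\deg(g)+\sigma_\tau z_{\operatorname{lev}(\tau)}$ data points at the root $g$ of $\tau$. It can therefore be realized as an injection. Different $z$ give different vectors of counts.

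Define

$$\omega_j=\frac{\Lambda_j}{m}(\eta^2,\eta\delta_j),\qquad \theta_z=\sum_jz_j\omega_j.$$

The balance condition in (C1) gives $\sum_{\operatorname{lev}(\tau)=j}\sigma_\tau a_\tau=m\omega_j$. Together with the choice of $b_*$, this yields

$$\sum_{b\in B}(\pi_z(b)-b)=m\theta_z.\tag{5}$$

Direct multiplication also gives

$$\langle\omega_j,a_\tau\rangle=\frac{\eta^2}{m}\big(\varphi_j(\tau)+O(\eta^2)\big).\tag{6}$$

**Step 4: $\pi_z$ is optimal at $\theta_z$.** Define a function $\Phi_z$ on the vertices. On $T_\tau$, for a tap $\tau$, it equals $\langle\theta_z,a_\tau\rangle$. On $T_v$, for a non-tap $v$, it equals $(\eta^2/m)\sum_jz_j\varphi_j(v)$. At $g_*$ it equals $0$. Set

$$\kappa_z(g)=\beta_g+2\langle\theta_z,a_g\rangle-2\Phi_z(g).$$

This is zero at roots. At every other vertex it equals $\sqrt\eta+O(\eta)$, which is positive.

Up to a term that does not depend on $g$, the *adjusted cost* $\|b+\theta_z-a_g\|^2+\kappa_z(g)$ equals

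$$\|b-a_g\|^2+\beta_g-2\Phi_z(g).$$

For small $\eta$, its minimizer for $b=b_*$ is $g_*$. For $b=b_{e,k}$, the geometric fact of Step 2 shows that only the two ends of $e$ can be minimizers. On a tree edge they tie exactly. On a cascade edge, (4) and (6) show that the adjusted cost at the head minus that at the tail is

$$\frac{2\eta^2}{m}\big(\gamma_{e,k}-U_z(e)+O(\eta^2)\big).$$

Hence the end chosen by $\pi_z$ is the unique minimizer. Fix $\eta$ small enough for all of this to hold for every $z$.

The cost of any injection at $\theta_z$ is its total adjusted cost minus the sum of $\kappa_z$ over the data points it uses. The injection $\pi_z$ minimizes the first quantity and maximizes the second, so it is optimal.

Every other optimal injection must do the same. It therefore fills all non-roots, agrees with $\pi_z$ on the vertices chosen for points of cascade edges, and keeps the points of each tree edge inside their tree. It follows that it has the same vector of counts as $\pi_z$.

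By (5), all injections that are optimal at $\theta_z$ have the cost function $m\|\theta-\theta_z\|^2+G(\theta_z)$. There are finitely many injections. So on some closed disc $D_z$ around $\theta_z$, the function $G$ equals this quadratic, and all optimal injections have the counts of $\pi_z$. In particular, the discs $D_z$ are disjoint.

**Step 5: distinct integer points.** Perturb all labelled points slightly. By compactness, $G$ still attains its minimum over $D_z$ at an interior point $\theta_z^*$, and the optimal injections there still have the counts of $\pi_z$.

The cost function of such an injection lies above $G$ and touches it at $\theta_z^*$. It must therefore be $m\|\theta-\theta_z^*\|^2+G(\theta_z^*)$. So the local minimum is strict, and all injections optimal there have the same cost function.

At $\theta=0$, the costs of two different injections are different polynomials in the coordinates of the points. We can thus choose a rational perturbation for which all points are distinct and all these costs differ. Then the optimal injection at each $\theta_z^*$ is unique. Clearing denominators completes the proof. ∎

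### A.3 Proof of Theorem 3.2

Take $\ell=\lfloor(\log n)/10\rfloor$ and $p=\lfloor\ell/\log(9\ell)\rfloor$. Lemma 3.4 gives a cascade with $s=O(4^\ell)$ and $C=\ell2^{\ell+1}$. Lemma 3.5 then uses $O(\ell2^{9\ell})$ points, which is at most $n$ for large $n$. It produces $2^{p\ell}$ local minima, and

$$p\ell\ge\Big(\frac1{100}-o(1)\Big)\frac{\log^2n}{\log\log n}.\qquad∎$$

### A.4 Proof of Theorem 3.1

Take $A$ and $B$ from Theorem 3.2. Choose $r$ so that both sets and all the exhibited minima lie within distance $r$ of the origin, and put $\lambda_0=9r^2$. For a long vector $w\in\mathbb Z^2$, let

$$P=A\cup(B+w)\cup\{3w,5w,7w,\dots\},$$

with enough points in the last set to make $|P|=n$.

Translate the model by $\theta-w$, where $\|\theta\|\le2r$. Pairs between $B+\theta$ and $A$ cost at most $16r^2<2\lambda_0$. If $w$ is long enough, every other pair costs more than $2\rho\lambda_0$.

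Suppose a permutation does not match some point of $B+\theta$ into $A$. Then some point of $A$ has a partner outside $B+\theta$, and exchanging partners strictly lowers the cost. Hence optimal permutations restrict to optimal injections $B\to A$, and

$$R_\lambda(\theta-w)=\frac{G(\theta)+2\lambda(n-|B|)}{n}.$$

Each exhibited minimum of $G$ thus gives a strict local minimum of $R_\lambda$. Its optimal injection $\pi$ is unique, so the loss is a strongly convex quadratic nearby. Its value is positive while $R_\lambda(0)=0$, so it is spurious.

Optimal couplings are mixtures of optimal permutations, so they all flag $P\setminus\pi(B)$. These sets are pairwise different. ∎

## Appendix B. Proof of Proposition 2.1

We have $nR_\lambda=2\lambda n+\min_Mg_M$, where $M$ ranges over partial matchings and

$$g_M(t)=\sum_{(i,j)\in M}\big((y_j+t-x_i)^2-2\lambda\big).$$

Let $Q(M)$ consist of the matched data points and the unmatched model points, so that $|Q(M)|=n$. Give the points the positions $x_i$ and $y_j+t$. Then

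$$g_M'(t)=2\sum_{j=1}^n(y_j+t)-2\sum_{q\in Q(M)}\operatorname{position}_t(q).\tag{7}$$

A strict local minimum of $R_\lambda$ is the vertex of $g_M$ for any $M$ that is optimal there. By (7), different strict local minima have different sets $Q(M)$.

The at most $n^2$ values $x_i-y_j$ cut the line into at most $n^2+1$ open intervals. Within each, the $2n$ positions keep a fixed strict order. Let $\theta<\theta'$ be strict local minima in one interval, with optimal matchings $M$ and $M'$.

Each path in $M\triangle M'$ can be switched on its own. By optimality, the resulting change of cost $D$ satisfies $D(\theta)\ge0\ge D(\theta')$. So $D'\le0$ somewhere in between. The switch replaces one element of $Q$ by another, and by (7) the new element lies further to the right.

The sum of the ranks of the elements of $Q$ therefore increases strictly from $\theta$ to $\theta'$. This sum takes at most $n^2+1$ values. The total number of strict local minima is at most $(n^2+1)^2+n^2\le(n^2+2)^2$. ∎

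## Appendix C. Proof of Proposition 3.6

Let $t=\lceil\log N\rceil$, and let $n_j$ be the number of taps of level at most $j$. We show that $n_j\ge2n_{j-t}$ whenever $j>t$. Since $n_1\ge2$, this gives $N\ge2^{\lceil L/t\rceil}$ and hence $L\le t^2$.

Start from the partition $\mathcal P_j=\{V\}$. For $k=j,j-1,\dots,j-t+1$, obtain $\mathcal P_{k-1}$ from $\mathcal P_k$ by splitting each part $X$ at a finite threshold of $h_k$. Choose the threshold to divide the taps of level less than $k$ in $X$ as evenly as possible. This can be done because their heights are distinct. Let $\partial X$ be the set of edges with exactly one end in $X$, and put

$$W_k=\sum_{X\in\mathcal P_k}\ \sum_{e\in\partial X}\ \sum_{i\le k}|S_i(e)|.$$

Thus $W_j=0$.

Let $J_X$ be the amount of $S_k$ that flows from the lower part of $X$ to the upper part. By (C3), none flows in the opposite direction, and the newly cut edges have total $S_{<k}$ at most $J_X$. Conservation of flow in the two parts gives

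$$2J_X\le\sum_{e\in\partial X}|S_k(e)|+\#\{\text{taps of level }k\text{ in }X\}.$$

In passing from $W_k$ to $W_{k-1}$, each part $X$ loses $\sum_{e\in\partial X}|S_k(e)|$ and gains at most $2J_X$. Hence $W_{k-1}\le W_k+n_k-n_{k-1}$, and so $W_{j-t}\le n_j-n_{j-t}$.

After $t$ splits, each part contains at most one tap of level at most $j-t$. If it contains one, that tap's unit of flow crosses the boundary of the part. Thus $W_{j-t}\ge n_{j-t}$, which proves the claim. ∎
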